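# An efficient $C_p$ criterion for large collections of Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgé and Massart (2001) asked whether a penalized least squares estimator can match an oracle with a constant close to one. They showed that it can when the number of models per dimension grows subexponentially. We treat the large collections, which include variable selection with an arbitrary design, change point detection and tree pruning. We construct a data-driven penalty which is, to first order, as good as the choice of dimension made by someone who knows the signal. In these examples, the only condition is that the oracle risk dominate the noise variance times a logarithmic factor. The result follows from a general principle: a crude preliminary estimator allows one to select among arbitrary estimators, all computed from the full data, at a cost governed by the power $3/4$ of its risk. We also show that no deterministic penalty is efficient, prove a risk bound for twice the minimal penalty that holds for every collection, and handle an unknown noise level.

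*Key words and phrases.* Model selection, Mallows' $C_p$, minimal penalty, best subset selection, asymptotic efficiency.

## 1 Introduction

### 1.1 Choosing a number of variables or of change points

Suppose that we observe

$$Y=s+\varepsilon\xi\in\mathbb R^n,\qquad \xi\sim\mathcal N(0,I_n),\quad n\ge2,\tag{1.1}$$

and want to estimate $s$ in squared Euclidean norm with the help of $p$ explanatory variables. For each $D$, best subset selection finds the $D$ variables that fit $Y$ best and projects $Y$ onto their span. It remains to choose $D$. Mallows' $C_p$ is unsuitable for this, because it ignores the search among $\binom pD$ subsets. The effect of that search depends on the correlations between the variables and on $s$ itself.

The same question arises when $s$ is approximated by a step function. Dynamic programming gives the best fit with $D$ pieces, and again one has to choose $D$.

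### 1.2 Large collections and the best penalty

In both problems we have a finite collection $\{S_m,\ m\in\mathcal M\}$ of distinct linear subspaces of $\mathbb R^n$, with dimensions $D_m$, such that for some $L\ge1$

$$|\{m\in\mathcal M: D_m=D\}|\le e^{LD}\quad\text{for all }D\ge0.\tag{1.2}$$

Let $\Pi_m$ be the orthogonal projection onto $S_m$ and set $\hat s_m=\Pi_mY$. For each dimension $D$ that occurs, let $\hat s_{(D)}$ be the estimator $\hat s_m$ with $D_m=D$ which is closest to $Y$. Ties are always broken in a fixed order.

Any penalty that depends on $m$ only through $D_m$, whether deterministic or computed from the data, selects one of the $\hat s_{(D)}$. No such penalty can therefore give a risk below

$$R^*=\mathbb E\Big[\min_D\|s-\hat s_{(D)}\|^2\Big].\tag{1.3}$$

We call a penalty *efficient* if its risk is $(1+o(1))R^*$. With one model per dimension, this is the classical notion. For a large collection, the best single model is not an attainable benchmark: in variable selection every estimator can lose a factor of order $\log p$ against it (Foster and George, 1994).

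### 1.3 Earlier work

Efficiency is well understood for small collections. It holds for Mallows' $C_p$ (Shibata, 1981; Li, 1987; Birgé and Massart, 2001, Proposition 1). It also holds for the slope heuristics, which estimates a minimal penalty from the data and doubles it (Birgé and Massart, 2007; Arlot and Massart, 2009).

Under (1.2) alone, Birgé and Massart bound the risk up to a multiplicative constant, with a variance term inflated by $L$. They leave the fine tuning of the penalty to simulations, such as those of Lebarbier (2005) for change points. Arlot (2019, Section 8.3.4) lists large collections among the open problems of the subject. Exact minimax constants are known for orthonormal variables (Abramovich et al., 2006), but we know of no efficiency result for a general design.

Three other approaches come close to the question.

1. Aggregation gives oracle inequalities with leading constant one for affine estimators (Leung and Barron, 2006; Bellec, 2018; see also Peng, 2026). Applied to the $\hat s_m$, it leaves a remainder of order $\varepsilon^2LD$, which is not negligible.
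2. Baraud, Giraud and Huet (2014) select among arbitrary estimators, with a leading constant larger than one and a remainder of the same kind. Selection by Stein's unbiased risk estimate is sharper, but it needs regularity (Bellec and Zhang, 2021), and the $\hat s_{(D)}$ are discontinuous.
3. One may perturb the data with artificial noise (Breiman, 1992; Shen and Ye, 2002; Tian, 2020; Oliveira, Lei and Tibshirani, 2021; Liu, Panigrahi and Soloff, 2024). Without regularity, this estimates the risk at a higher noise level. It does not tell which of the estimators computed from $Y$ is closest to $s$.

### 1.4 Outline

Our main result, Theorem 2, provides a penalty that is efficient for every collection satisfying (1.2) as soon as

$$R^*\gg\varepsilon^2L^6\log^2n.$$

Nothing else is assumed about the models or about $s$.

Section 2 constructs the penalty, for an arbitrary family of estimators. Section 3 applies it to large collections. Section 4 describes what fixed penalties can and cannot achieve. Section 5 deals with an unknown $\varepsilon$, and Section 6 contains the proofs. The letter $C$ denotes absolute constants, which may change from line to line.

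## 2 How can one estimate the ideal penalty?

### 2.1 Only a few directions matter

Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R^n$ be Borel maps and set $\hat s_k=f_k(Y)$. The penalty that would select the best $\hat s_k$ is $2\langle Y-s,\hat s_k\rangle$. For a projection, its expectation is Mallows' penalty. We shall replace $s$ by a suitable statistic $\check s$ and take

$$\hat k=\operatorname*{argmin}_k\big\{\|Y-\hat s_k\|^2+\widehat{\rm pen}(k)\big\},\qquad \widehat{\rm pen}(k)=2\langle Y-\check s,\hat s_k\rangle.\tag{2.1}$$

Equivalently, $\hat s_{\hat k}$ is the candidate nearest to $\check s$.

The statistic $\check s$ does not have to be close to $s$ in Euclidean norm. For $y\in\mathbb R^n$, define the seminorm

$$|z|_y=\max_{k,l}\frac{|\langle z,f_k(y)-f_l(y)\rangle|}{\|f_k(y)-f_l(y)\|},\qquad\text{with }0/0=0.\tag{2.2}$$

Expanding the inequality $\|\check s-\hat s_{\hat k}\|^2\le\|\check s-\hat s_l\|^2$ gives

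$$\|s-\hat s_{\hat k}\|^2-\|s-\hat s_l\|^2\le2\langle\check s-s,\hat s_{\hat k}-\hat s_l\rangle\le2|\check s-s|_Y\big(\|s-\hat s_{\hat k}\|+\|s-\hat s_l\|\big).$$

Hence

$$\|s-\hat s_{\hat k}\|\le\min_k\|s-\hat s_k\|+2|\check s-s|_Y.\tag{2.3}$$

So we only need to estimate $s$ in at most $N^2$ directions. The difficulty is that these directions are chosen by $Y$, and no data are left to check them.

### 2.2 Estimation in directions chosen by the data

Let $X\sim\mathcal N(\theta,I_n)$, and let $u_1,\dots,u_J$ be Borel maps from $\mathbb R^n$ to its unit ball. In this subsection we write $|z|_x=\max_{a\le J}|\langle z,u_a(x)\rangle|$. Fix an integer $T\ge2$ and set

$$t_i=e^{-i/T}\quad(i\in\mathbb Z),\qquad\tau^2=2\log(3JT^3).$$

To a continuous path $b:[0,1]\to\mathbb R^n$ and an integer $q\ge1$ we associate the polyhedron $\mathcal C(b,q)$ of those $z\in\mathbb R^n$ which satisfy

$$\big|\,b(t_i)-b(t_j)-(t_i-t_j)z\,\big|_{b(t_j)/\sqrt{t_j}}\le\tau\sqrt{t_i-t_j}\qquad\text{for all }0\le i<j\le q.\tag{2.4}$$

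Draw a standard $n$-dimensional Brownian bridge $B^0$ and an integer $Q$ uniform on $\{1,\dots,T\}$, independently of each other and of $X$. The process $B(t)=tX+B^0(t)$ is a Brownian motion with drift $\theta$, and $B(1)=X$.

We define $\tilde\theta$ as the point of smallest norm in $\mathcal C(B,Q)$. If this set contains no point of norm at most $\sqrt T$, we put $\tilde\theta=0$.

Each constraint in (2.4) is a validation test. Its directions are computed from the path at time $t_j$, and they are checked against a later increment. The directions $u_a(X)$ that interest us are never tested. Nevertheless, the following bound holds.

**Proposition 1** *For every $\theta\in\mathbb R^n$,*

$$\mathbb E\big[|\tilde\theta-\theta|_X^2\big]\le10\,\tau\,(1+\|\theta\|)^{3/2}+9\tau^2+\frac{4(1+\|\theta\|)^4}{T}.\tag{2.5}$$

By comparison, the squared error can be as large as $n$ for the estimator $X$, and as large as $\|\theta\|^2$ for the estimator $0$.

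The idea of the proof is as follows. If $B$ could be observed slightly beyond time 1, the directions $u_a(X)$ could be tested too. By Brownian scaling, a slightly longer observation amounts to a slightly larger drift, which hardly changes the law of $\|\tilde\theta\|$. But new constraints can only move $\tilde\theta$ by increasing its norm. So $\tilde\theta$ nearly satisfies the missing constraints already.

Two ingredients of this argument are borrowed. That a Gaussian sample can be enlarged a little without the change being detectable is the idea of sample amplification (Axelrod et al., 2020). The use of a squared norm as a potential is familiar from mistake bounds for the perceptron.

### 2.3 The new penalty and its risk bound

Proposition 1 is useful when $\|\theta\|$ is small, so we centre the data at a preliminary estimator $g$, called the *pilot*. We use the standard splitting device (Nemirovski, 2000). With an independent $\zeta\sim\mathcal N(0,I_n)$, the vectors

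$$Y'=Y+\varepsilon\zeta,\qquad Y''=Y-\varepsilon\zeta$$

are independent with common law $\mathcal N(s,2\varepsilon^2I_n)$. Let $\bar s$ be the projection of $g(Y')$ onto the ball with centre $Y'$ and radius $\varepsilon\sqrt{2n}$. Set

$$X=\frac{Y''-\bar s}{\varepsilon\sqrt2},\qquad y(x)=\frac{Y'+\bar s}2+\frac{\varepsilon x}{\sqrt2},$$

so that $y(X)=Y$. Apply the construction of Section 2.2 to $X$, with the seminorms $|\cdot|_{y(x)}$ given by (2.2), $J=N^2$ and $T=n^2$. Finally put

$$\check s=\bar s+\varepsilon\sqrt2\,\tilde\theta.$$

**Theorem 1** *Let $f_1,\dots,f_N$ be arbitrary estimators and $g$ an arbitrary, possibly randomized, pilot. Set $\bar R=\mathbb E\|g(Y')-s\|^2$ and $\Lambda=\log(nN)$. For every $s\in\mathbb R^n$,*

$$\mathbb E\big[|\check s-s|_Y^2\big]\le C\varepsilon^2\Big[(\bar R/\varepsilon^2)^{3/4}\sqrt\Lambda+\Lambda\Big].\tag{2.6}$$

*Consequently, the index selected by (2.1) satisfies*

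$$\mathbb E\Big[\Big(\|s-\hat s_{\hat k}\|-\min_k\|s-\hat s_k\|\Big)^2\Big]\le4C\varepsilon^2\Big[(\bar R/\varepsilon^2)^{3/4}\sqrt\Lambda+\Lambda\Big].\tag{2.7}$$

The candidates in (2.7) are computed from $Y$ itself, the benchmark is their realized loss, and the procedure does not use $\bar R$. The dimension $n$ enters only through a logarithm. Since the exponent of $\bar R$ is less than one, a pilot that is off by a large constant, or by logarithmic factors, is good enough.

*Remark 1.* A pilot is always available. Split $Y'$ again into two independent vectors with noise level $2\varepsilon$. Compute the candidates from the first, and keep the candidate nearest to the second. By (2.3), $\bar R\le2R_2+C\varepsilon^2\Lambda$, where $R_a=\mathbb E\min_k\|f_k(s+a\varepsilon\xi)-s\|^2$. If $R_2\le AR_1$ for some $A\ge1$, the selected estimator therefore has risk $(1+o(1))R_1$ as soon as $R_1\gg\varepsilon^2A^3\Lambda^2$.

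*Remark 2.* The randomization can be removed. By Jensen's inequality, (2.6) also holds for $\mathbb E[\check s\mid Y]$.

*Remark 3.* Computing $\check s$ takes at most $n^2$ refits of the candidates and one convex quadratic program of polynomial size. We have not tried to make this cost, or the constants, small enough for routine use. We do not claim that the exponent $3/4$ is optimal.

## 3 Application: efficient selection in large collections

### 3.1 The oracle inequality

We return to a collection satisfying (1.2) and set

$$V=\min_{m\in\mathcal M}\big\{\varepsilon^{-2}d^2(s,S_m)+LD_m\big\}.\tag{3.1}$$

We use Theorem 2 of Birgé and Massart (2001), with all weights equal to $L'=L+1$. It states that the penalty $\varepsilon^2D_m(2+3\sqrt{L'}+4L')$ yields an estimator whose risk is at most

$$2\min_m\Big\{d^2(s,S_m)+\varepsilon^2D_m\big(1+3\sqrt{L'}+4L'\big)\Big\}+C\varepsilon^2\le C\varepsilon^2(V+1).\tag{3.2}$$

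Our pilot is this estimator, tuned for the noise level $\varepsilon\sqrt2$. Our candidates are the $\hat s_{(D)}$, and $\hat D$ denotes the dimension selected by (2.1).

**Theorem 2** *Assume (1.2) and set $\Gamma=\varepsilon^2L^6\log^2n$. For every $s\in\mathbb R^n$,*

$$\mathbb E\|s-\hat s_{(\hat D)}\|^2\le R^*+C\big[(R^*)^{7/8}\,\Gamma^{1/8}+\Gamma\big].\tag{3.3}$$

*In particular, uniformly over collections, signals and noise levels,*

$$\frac{\mathbb E\|s-\hat s_{(\hat D)}\|^2}{\mathbb E\big[\min_D\|s-\hat s_{(D)}\|^2\big]}\longrightarrow1\qquad\text{when }R^*/\Gamma\to\infty.$$

Some lower bound on $R^*$ is needed, as it is for small collections. Indeed, $R^*=0$ when $s=0$ and $\{0\}$ is one of the models.

### 3.2 Three examples

*Variable selection.* Take any $p\ge3$ vectors in $\mathbb R^n$, and let the models be the spans of their subsets. A model of dimension $D$ is spanned by $D$ of the vectors, so (1.2) holds with $L=\log p$. The size of the best subset is chosen efficiently once $R^*\gg\varepsilon^2\log^6p\,\log^2n$. The variables may be arbitrarily correlated, $p$ may exceed $n$, and $s$ need not lie in their span.

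*Change points.* There are $\binom{n-1}{D-1}\le n^D$ partitions of $\{1,\dots,n\}$ into $D$ intervals. The number of pieces is chosen efficiently once $R^*\gg\varepsilon^2\log^8n$. No condition is imposed on the spacing or the height of the jumps, and $s$ need not be a step function.

*Pruning.* A fixed binary tree of partitions has at most $4^D$ pruned subtrees with $D$ leaves. For the corresponding regressograms, the condition is $R^*\gg\varepsilon^2\log^2n$.

## 4 What fixed penalties can and cannot do

### 4.1 No deterministic penalty is efficient

One might hope to obtain Theorem 2 from a sufficiently well tuned function of $D$. This is impossible even for orthonormal variables and a known noise level.

**Proposition 2** *Let the models be all the coordinate subspaces of $\mathbb R^n$. There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and any function ${\rm pen}:\{0,\dots,n\}\to\mathbb R$, let $\tilde D$ minimize $\|Y-\hat s_{(D)}\|^2+{\rm pen}(D)$. Then there is an $s$ for which*

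$$R^*\ge cn\varepsilon^2\qquad\text{and}\qquad\mathbb E\|s-\hat s_{(\tilde D)}\|^2\ge(1+c)R^*.$$

At these same signals, the ratio in Theorem 2 tends to one.

### 4.2 What doubling the minimal penalty achieves

By Proposition 2, twice the minimal penalty is not efficient in general. The factor 2 nevertheless has an exact meaning for every collection. We say that nonnegative numbers $(w_m)_{m\in\mathcal M}$ *prevent overfitting* if

$$\mathbb E\Big[\min_m\big\{\|Y-\hat s_m\|^2+\varepsilon^2w_m\big\}\Big]\ge n\varepsilon^2\qquad\text{for all }s\in\mathbb R^n.\tag{4.1}$$

In words, the best penalized fit is on average no better than the fit of $s$ itself. By homogeneity, this condition does not depend on $\varepsilon$.

For a single model, (4.1) means $w\ge D$. In general, for any weights $L_m\ge0$ and any $\eta>0$, it holds with

$$w_m=D_m\big(1+\eta+2\sqrt{L_m}+2L_m\big)+(2+\eta^{-1})\sum_{m'}e^{-L_{m'}D_{m'}}.$$

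To see this, apply (A.1) below with $\rho=2d(s,S_m)/\varepsilon$ and $x=L_mD_m+z$, sum over $m$ and integrate in $z$. Up to $\eta$ and an additive constant, this is the minimal penalty of Birgé and Massart. Condition (4.1) itself involves no counting of models.

For $r>0$ and $y\in\mathbb R^n$, compute the penalized projection estimator with penalty $2(1+r)\varepsilon^2w_m$ from the perturbed data $y+\varepsilon\sqrt{2r}\,\zeta$. Let $\mu_r(y)$ be its expectation over $\zeta\sim\mathcal N(0,I_n)$.

**Theorem 3** *If (4.1) holds, the estimator $\tilde s=\int_0^\infty e^{-r}\mu_r(Y)\,dr$ satisfies, for every $s$,*

$$\mathbb E\|s-\tilde s\|^2\le\mathbb E\Big[\min_m\big\{\|Y-\hat s_m\|^2+2\varepsilon^2w_m\big\}\Big]-n\varepsilon^2\le\min_m\big\{d^2(s,S_m)+\varepsilon^2(2w_m-D_m)\big\}.\tag{4.2}$$

Thus, once the penalty is doubled, the minimum of the criterion minus $n\varepsilon^2$ is a conservative estimate of the risk of an explicit estimator. For a single model with $w=D$, (4.2) is Mallows' identity. In that case 2 cannot be replaced by a smaller number for any estimator, since the minimax risk on the model is $\varepsilon^2D$. The estimator $\tilde s$ can also serve as a pilot in Theorem 1 when counting overstates the complexity of the collection.

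Averaging a selection rule over perturbed data was proposed by Breiman (1996). Condition (4.1) is a Gaussian relative of the offset complexities of Liang, Rakhlin and Sridharan (2015).

## 5 Implementation when the noise level is unknown

Following Birgé and Massart, we start from a jump in the selected dimension. Compare the criteria $\|Y-\hat s_m\|^2+8\lambda LD_m$, for the models with $16LD_m\le n$, with the value $\lambda n$ assigned to the saturated model $\mathbb R^n$. The saturated model ceases to be preferred when $\lambda$ reaches

$$\hat\lambda_0=\min\left\{\frac{\|Y-\hat s_m\|^2}{n-8LD_m}\ :\ 16LD_m\le n\right\}.\tag{5.1}$$

Let $\hat\lambda$ be $\hat\lambda_0$ rounded down to the grid $\{e^{i/\sqrt n},\ i\in\mathbb Z\}$, as in Le Cam's discretization device.

This quantity may overestimate $\varepsilon^2$ by an unknown amount. We therefore try several corrections and choose among them by the method of Lepski (1990). For each $W\in\{1,2,4,\dots\}$ with $W\le n$, compute the statistic $\check s_W$ of Section 3.1 as if the variance were $\hat\lambda e^{-W/n}$. Set

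$$\mathcal B_W=\{z:|z-\check s_W|_Y\le r_W\},\qquad r_W^2=\hat\lambda\,(\log n)^2\Big(W^{3/4}\sqrt{\log n}+\log n+\frac{W^2}n\Big).\tag{5.2}$$

Let $\hat W$ be the smallest value for which $\bigcap_{W\ge\hat W}\mathcal B_W$ is nonempty. Take for $\check s$ the point of smallest norm in this intersection, and select $\hat D$ by (2.1).

**Theorem 4** *Let $n\to\infty$, where the collection, $L$, $s$ and $\varepsilon$ may all depend on $n$. Assume (1.2) and*

$$L^8\log^{10}n\ll\frac{R^*}{\varepsilon^2}\ll\frac n{L^4\log^2n}.\tag{5.3}$$

*Then the above procedure, which does not use $\varepsilon$, satisfies*

$$\frac{\|s-\hat s_{(\hat D)}\|^2}{\min_D\|s-\hat s_{(D)}\|^2}\longrightarrow1\quad\text{in probability}.$$

## 6 Proofs

### 6.1 Proof of Proposition 1

Set $\rho=\|\theta\|$. We always have $|\tilde\theta-\theta|_X\le\sqrt T+\rho$. If $\rho^2>T$, the square of this bound is at most $4\rho^2\le4\rho^4/T$, and (2.5) holds. We may therefore assume that $\rho^2\le T$.

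*Extending the path.* Fix $k\in\{1,\dots,T\}$ and put $h=k/T$ and $\lambda=e^h=t_{-k}$. For the purpose of the proof, continue $B$ up to time $\lambda$ as a Brownian motion with drift $\theta$, independent of $Q$. Write $\mathcal C=\mathcal C(B,Q)$. Let $\mathcal C^+\subset\mathcal C$ be the set defined by the constraints (2.4), with $b=B$, for all $-k\le i<j\le Q$.

Let $\Omega=\{\theta\in\mathcal C^+\}$. For $i<j$, the vector $B(t_i)-B(t_j)-(t_i-t_j)\theta$ has law $\mathcal N(0,(t_i-t_j)I_n)$ and is independent of $B(t_j)$. There are at most $T(2T+1)\le3T^2$ pairs $(i,j)$, each with $J$ directions. Hence

$$\mathbb P[\Omega^c]\le3T^2Je^{-\tau^2/2}=\frac1T,\qquad\mathbb E\big[|\tilde\theta-\theta|_X^2\,\mathbb 1_{\Omega^c}\big]\le4.\tag{6.1}$$

*The error on $\Omega$.* With the convention $d(0,\emptyset)=+\infty$, define

$$a=d^2(0,\mathcal C)\wedge\rho^2,\qquad a^+=d^2(0,\mathcal C^+)\wedge\rho^2.$$

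Then $a^+\ge a$ everywhere.

On $\Omega$, both sets contain $\theta$. So $\tilde\theta$ is the projection of $0$ onto $\mathcal C$, and $a=\|\tilde\theta\|^2$. Likewise $a^+=\|\theta^+\|^2$, where $\theta^+$ is the projection of $0$ onto $\mathcal C^+$. Since $\theta^+$ belongs to the convex set $\mathcal C$, we have $\langle\tilde\theta,\theta^+-\tilde\theta\rangle\ge0$. Therefore

$$\|\theta^+-\tilde\theta\|^2\le a^+-a.$$

Moreover, both $\theta$ and $\theta^+$ satisfy the constraint $(i,j)=(-k,0)$, whose seminorm is $|\cdot|_X$. It follows that

$$|\theta^+-\theta|_X\le\frac{2\tau}{\sqrt{\lambda-1}}\le\frac{2\tau}{\sqrt h}.$$

As $|\cdot|_X\le\|\cdot\|$, and $a^+-a\ge0$ also outside $\Omega$, we obtain

$$\mathbb E\big[|\tilde\theta-\theta|_X^2\,\mathbb 1_\Omega\big]\le2\big(\mathbb E[a^+]-\mathbb E[a]\big)+\frac{8\tau^2}h.\tag{6.2}$$

*Scaling.* The process $B^+(t)=B(\lambda t)/\sqrt\lambda$, $0\le t\le1$, is a Brownian motion with drift $\sqrt\lambda\,\theta$. Since $\lambda t_i=t_{i-k}$, we have $B^+(t_j)/\sqrt{t_j}=B(t_{j-k})/\sqrt{t_{j-k}}$. Multiplying (2.4) by $\sqrt\lambda$ shows that $\sqrt\lambda\,z$ satisfies the constraint $(i,j)$ for $B^+$ exactly when $z$ satisfies the constraint $(i-k,j-k)$ for $B$. Thus

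$$\mathcal C(B^+,Q+k)=\sqrt\lambda\;\mathcal C^+.$$

Let $G(b,q)=d^2(0,\mathcal C(b,q))\wedge\rho^2$. Then $a=G(B,Q)$ and, because $\lambda\ge1$, $a^+\le G(B^+,Q+k)$.

The total variation distance between the laws of $Q$ and $Q+k$ is $h$. For Brownian motion with drift on $[0,1]$ the endpoint is sufficient. So the distance between the laws of $B$ and $B^+$ on $[0,1]$ equals the distance between $\mathcal N(\theta,I_n)$ and $\mathcal N(\sqrt\lambda\,\theta,I_n)$. As $h\le1$, it is at most $(\sqrt\lambda-1)\rho/\sqrt{2\pi}\le h\rho$. Since $0\le G\le\rho^2$,

$$\mathbb E[a^+]-\mathbb E[a]\le h\rho^2(1+\rho)\le h(1+\rho)^3.\tag{6.3}$$

*Choice of $k$.* Let $h_0=1\wedge\big(\tau(1+\rho)^{-3/2}\big)$ and $k=\lceil Th_0\rceil$, so that $h_0\le h\le h_0+1/T$. By (6.1), (6.2) and (6.3),

$$\mathbb E\big[|\tilde\theta-\theta|_X^2\big]\le2\tau(1+\rho)^{3/2}+\frac{2(1+\rho)^3}T+8\tau(1+\rho)^{3/2}+8\tau^2+4.$$

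This implies (2.5), because $\tau^2\ge4$. □

### 6.2 Proof of Theorem 1

Condition on $Y'$ and on any randomization used by the pilot. Then $\bar s$ and the map $y(\cdot)$ are fixed, and $X\sim\mathcal N(\theta,I_n)$ with $\theta=(s-\bar s)/(\varepsilon\sqrt2)$. Since $y(X)=Y$,

$$|\check s-s|_Y=\varepsilon\sqrt2\,|\tilde\theta-\theta|_{y(X)}.$$

Apply Proposition 1 and integrate:

$$\mathbb E\big[|\check s-s|_Y^2\big]\le2\varepsilon^2\Big[10\tau\,\mathbb E(1+\|\theta\|)^{3/2}+9\tau^2+4n^{-2}\,\mathbb E(1+\|\theta\|)^4\Big],\tag{6.4}$$

where $\tau^2=2\log(3N^2n^6)\le16\Lambda$.

Write $Y'=s+\varepsilon\sqrt2\,\xi'$. The point $\bar s$ lies in the ball used to define it, so $\|\theta\|\le\sqrt n+\|\xi'\|$. The last term in the bracket is therefore bounded by an absolute constant.

Projection onto that ball is a contraction, so we also have

$$\|\theta\|\le\frac{\|g(Y')-s\|}{\varepsilon\sqrt2}+\big(\|\xi'\|-\sqrt n\big)_+.$$

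The second summand has second moment at most ${\rm Var}\|\xi'\|\le1$. By Jensen's inequality, $\mathbb E(1+\|\theta\|)^{3/2}\le C(1+\bar R/\varepsilon^2)^{3/4}$. Substituting in (6.4) proves (2.6), and (2.7) follows from (2.3). □

### 6.3 Proof of Theorem 2

By scaling, take $\varepsilon=1$. If $V\ge128L$, the event of Lemma 2 in the Appendix has probability at least $1-19e^{-4}>1/2$. In all cases, therefore,

$$V\le1666\,L^2R^*+128L.\tag{6.5}$$

There are $N\le n+1$ candidates, so $\Lambda\le3\log n$. By (3.2) at the noise level $\sqrt2$, the pilot satisfies $\bar R\le C(V+1)$. Theorem 1 and (6.5) then give

$$\mathbb E\big[|\check s-s|_Y^2\big]\le C\Big[(L^2R^*+L)^{3/4}\sqrt{\log n}+\log n\Big]\le C\big[(R^*)^{3/4}\Gamma^{1/4}+\Gamma\big].$$

By (2.3) and Minkowski's inequality,

$$\big(\mathbb E\|s-\hat s_{(\hat D)}\|^2\big)^{1/2}\le(R^*)^{1/2}+C\big[(R^*)^{3/8}\Gamma^{1/8}+\Gamma^{1/2}\big].$$

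Square this, and use $(R^*)^\alpha\Gamma^{1-\alpha}\le(R^*)^{7/8}\Gamma^{1/8}+\Gamma$ for $0\le\alpha\le7/8$, to get (3.3). □

### 6.4 Proof of Proposition 2

Take $\varepsilon=1$. The estimator $\hat s_{(D)}$ keeps the $D$ coordinates of $Y$ that are largest in absolute value. In particular,

$$R^*\ge\sum_i\mathbb E[s_i^2\wedge\xi_i^2].\tag{6.6}$$

Set $P(k)=\min_{D\ge k}{\rm pen}(D)$ and

$$\delta=\mathbb P[\xi_1^2>80]/16,\qquad j=\lceil\delta n\rceil,\qquad q=\lfloor n/(5j)\rfloor,\qquad k_i=\lceil n/4\rceil+2ji.$$

For large $n$, we have $k_q\le3n/4$ and $jq\ge n/6$. The limits below are uniform with respect to the penalty.

*Case 1: $P(k+2j)-P(k)\le80j$ for some $k=k_i$ with $0\le i<q$.* Let the first $k$ coordinates of $s$ equal $A\ge1$ and the others vanish. Choose $A$, depending on $n$ and the penalty, so large that:

- $\mathbb E\|s-\hat s_{(k)}\|^2\le k+1$;
- with probability at least $1-1/n$, the first $k$ coordinates of $Y$ are the largest and $\tilde D\ge k$.

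With probability tending to one, at least $2j$ of the $n-k\ge n/4$ other coordinates satisfy $Y_i^2>80$.

On these two events, $\tilde D\ge k+j$. Otherwise, moving from $\tilde D$ to a dimension that attains $P(k+2j)$ would raise the penalty by at most $80j$, and lower the residual sum of squares by more than $80j$. The loss is then at least $\sum_{i\le k}\xi_i^2+80j$. So the risk is at least $k+80\delta n-o(n)$, whereas $R^*\le k+1\le n$.

*Case 2: there is no such $k$.* Then $P(k_q)-P(k_0)>80jq>13n$. Take $s=(3,\dots,3)$. With probability tending to one, $\|Y\|^2\le11n$, which forces $\tilde D<k_q$. The loss is then at least $9(n-k_q)\ge9n/4$. On the other hand, $R^*\le\mathbb E\|Y-s\|^2=n$.

In both cases, (6.6) shows that $R^*$ is at least an absolute constant times $n$. □

### 6.5 Proof of Theorem 3

Take $\varepsilon=1$ and define

$$\Psi_r(x)=\max_m\big\{\|\Pi_mx\|^2-2(1+r)w_m\big\},\qquad u(r,y)=\mathbb E\big[\Psi_r(y+\sqrt{2r}\,\zeta)\big].$$

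Because the models are distinct, the maximizer is unique for almost every $x$. Fix $r>0$ and $y$. Let $\hat m$ be the maximizer at $x=y+\sqrt{2r}\,\zeta$, and set $\hat t=\Pi_{\hat m}x$ and $\bar w=\mathbb E[w_{\hat m}]$. Then $\mu_r(y)=\mathbb E[\hat t]$. Differentiating the Gaussian convolution gives

$$\nabla_yu=2\mu_r,\qquad\partial_ru=\Delta_yu-2\bar w=2\,{\rm div}\,\mu_r-2\bar w.\tag{6.7}$$

Condition (4.1), with mean $z$ and variance $2r$, reads

$$\mathbb E\Big[\max_m\big\{\|\Pi_m(z+\sqrt{2r}\,\zeta)\|^2-2rw_m\big\}\Big]\le\|z\|^2.$$

Since $\|\Pi_mv\|^2\ge2\langle v,t\rangle-\|t\|^2$ for all $t\in S_m$, we deduce that

$$\mathbb E\big[2\langle z+\sqrt{2r}\,\zeta,\hat t\rangle-\|\hat t\|^2\big]-2r\bar w\le\|z\|^2.$$

On the other hand,

$$u(r,y)=\mathbb E\big[2\langle y+\sqrt{2r}\,\zeta,\hat t\rangle-\|\hat t\|^2\big]-2(1+r)\bar w.$$

Subtract, and choose $z=\mu_r(y)$. This yields $\|\mu_r\|^2-2\langle y,\mu_r\rangle\le-u-2\bar w$. Together with (6.7),

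$$\|\mu_r\|^2-2\langle y,\mu_r\rangle+2\,{\rm div}\,\mu_r\le\partial_ru-u.\tag{6.8}$$

The map $\mu_r$ is smooth, and it and its derivatives have polynomial growth. By Gaussian integration by parts, the left side of (6.8) at $y=Y$ has expectation $\mathbb E\|\mu_r(Y)-s\|^2-\|s\|^2$. The right side has expectation $U'(r)-U(r)$, where

$$U(r)=\mathbb E[u(r,Y)]=\mathbb E\big[\Psi_r(s+\sqrt{1+2r}\,\xi)\big].$$

This function is continuously differentiable on $[0,\infty)$ and grows at most linearly. By Jensen's inequality,

$$\mathbb E\|s-\tilde s\|^2\le\|s\|^2+\int_0^\infty e^{-r}\big(U'(r)-U(r)\big)\,dr=\|s\|^2-U(0).$$

The last expression is the middle term of (4.2). The second inequality of (4.2) follows from $\mathbb E\|Y-\hat s_m\|^2=d^2(s,S_m)+n-D_m$. □

### 6.6 Proof of Theorem 4

Rescale so that $\varepsilon=1$. The grid remains geometric with ratio $e^{1/\sqrt n}$, which is all that we use. The estimator in (3.2) is one of the $\hat s_{(D)}$, so $R^*\le C(V+1)$. With (6.5) and (5.3), this gives

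$$L^8\log^{10}n\ll V\ll\frac n{L^2\log^2n}.\tag{6.9}$$

*Step 1: locating the jump.* With the notation of Lemma 1, $\|Y-\hat s_m\|^2\ge\|\xi\|^2-\|\Pi_m'\xi\|^2$. By that lemma, $\log\hat\lambda_0\ge-O_P(n^{-1/2})$.

Let $m^*$ attain the minimum in (3.1). For large $n$, $16LD_{m^*}\le16V\le n$, and

$$\|Y-\hat s_{m^*}\|^2\le\|Y-\Pi_{m^*}s\|^2\le n+V+O_P(\sqrt n).$$

Since $-\log(1-z)\le2z$ on $[0,1/2]$, we get $\log\hat\lambda_0\le17V/n+O_P(n^{-1/2})$.

Furthermore, $\hat\lambda_0^{1/2}$ is a $\sqrt{2/n}$-Lipschitz function of $Y$, so its variance is at most $2/n$. These three facts provide deterministic numbers $\beta_n$ such that

$$\log\hat\lambda=\beta_n+O_P(n^{-1/2}),\qquad0\le\beta_n\le17V/n.\tag{6.10}$$

*Step 2: a deterministic value of $\hat\lambda$.* Fix $x>0$, and let $\lambda$ be a grid point with $|\log\lambda-\beta_n|\le x/\sqrt n$. Run the procedure with $\lambda$ in place of $\hat\lambda$. Let $W^*$ be the smallest power of two that is at least $17V$. For large $n$, $W^*\le34V\le n$. Consider the event

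$$F_\lambda=\{s\notin\mathcal B_W\text{ for some }W\ge W^*\}.$$

We first bound its probability when $Y\sim\mathcal N(s,\sigma^2I_n)$, with $\sigma^2=\lambda e^{-\beta_n}$. For $W^*\le W\le n$, the variance used by $\check s_W$ is $v=\lambda e^{-W/n}$. It satisfies $\sigma^2/e\le v\le\sigma^2$, and $\kappa=1-v/\sigma^2\le W/n$. We can thus write

$$Y=s'+\sqrt v\,\xi',\qquad s'=s+\sigma\sqrt\kappa\,\xi'',$$

with independent standard Gaussian vectors $\xi'$ and $\xi''$.

Given $s'$, the statistic $\check s_W$ uses the correct variance, so (2.6) and (3.2) apply with mean $s'$. Both $\sigma^2$ and $\lambda$ tend to one, and

$$\mathbb E\big[d^2(s',S_{m^*})\big]+vLD_{m^*}\le CV+n\kappa\sigma^2\le CW.$$

By Jensen's inequality,

$$\mathbb E\big[|\check s_W-s'|_Y^2\big]\le C\big(W^{3/4}\sqrt{\log n}+\log n\big).$$

Given $Y$, the vector $s'-s$ has law $\mathcal N(\kappa(Y-s),\kappa vI_n)$, and $|\cdot|_Y$ is a maximum over at most $(n+1)^2$ fixed directions. Therefore

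$$\mathbb E\big[|s'-s|_Y^2\big]\le2\kappa^2n\sigma^2+C\kappa v\log n\le C\big(W^2/n+\log n\big).$$

Combining the two bounds, $\mathbb E|\check s_W-s|_Y^2\le Cr_W^2/\log^2n$. By Markov's inequality and a sum over at most $1+\log_2n$ values of $W$, the event $F_\lambda$ has probability at most $C/\log n$ under this law.

Under $\mathcal N(s,\sigma^2I_n)$, the likelihood ratio of the true law $\mathcal N(s,I_n)$ has second moment $\big(1-(\sigma^{-2}-1)^2\big)^{-n/2}$. This stays bounded, because $|\log\sigma^2|\le x/\sqrt n$. By the Cauchy–Schwarz inequality, $\mathbb P[F_\lambda]\to0$ under the true law as well, uniformly in $\lambda$.

*Step 3: conclusion.* At most $2x+1$ grid points satisfy $|\log\lambda-\beta_n|\le x/\sqrt n$. Use (6.10), and let first $n$ and then $x$ tend to infinity. With probability tending to one, the actual procedure has $s\in\mathcal B_W$ for all $W\ge W^*$.

On this event $\hat W\le W^*$, so $s$ and $\check s$ both belong to $\mathcal B_{W^*}$. With probability tending to one, therefore,

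$$|\check s-s|_Y^2\le4r_{W^*}^2\le C(\log n)^2\Big(V^{3/4}\sqrt{\log n}+\log n+\frac{V^2}n\Big).$$

By (6.9), the right side is $o(V/L^2)$. By Lemma 2, $\min_D\|s-\hat s_{(D)}\|^2\ge V/(833L^2)$ with probability tending to one. The theorem now follows from (2.3). □

## APPENDIX

We use Lemma 1 of Birgé and Massart (2001). If $Z\sim\chi^2(d)$ and $Z'\sim\mathcal N(0,1)$ are independent, then for $\rho\in\mathbb R$ and $x>0$,

$$\mathbb P\big[Z+\rho Z'\ge d+\rho^2/4+2\sqrt{dx}+2x\big]\le e^{-x},\tag{A.1}$$

and, for $d\ge1$,

$$\mathbb P\big[Z\le d-2\sqrt{dx}\big]\le e^{-x}.\tag{A.2}$$

In the two lemmas below, $\varepsilon=1$ and (1.2) holds.

**Lemma 1** *Let $\Pi_m'$ be the orthogonal projection onto $S_m+\mathbb Rs$. For $x>0$, with probability at least $1-2e^{-x}$,*

$$\|\Pi_m'\xi\|^2\le8LD_m+2+3x\qquad\text{for all }m\in\mathcal M.$$

*Proof:* The variable $\|\Pi_m'\xi\|^2$ is chi-square with at most $D_m+1$ degrees of freedom. Set $y=(L+1)D_m+x$. By (A.1) with $\rho=0$, it exceeds $2(D_m+1)+3y$ with probability at most $e^{-y}$. This threshold is at most $8LD_m+2+3x$. By (1.2), the probabilities sum to at most $e^{-x}\sum_{D\ge0}e^{-D}\le2e^{-x}$. □

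**Lemma 2** *With probability at least $1-19e^{-V/(32L)}$,*

$$\min_D\|s-\hat s_{(D)}\|^2\ge\frac V{833L^2}.$$

*Proof:* We may assume that $V>0$, and we set $x=V/(2L)$. For each dimension $D$ that occurs, let $m(D)$ be a model of dimension $D$ closest to $s$. Write $\ell_D=\|s-\hat s_{(D)}\|^2$. Then $d^2(s,S_{m(D)})\le\ell_D$, and hence

$$V\le\ell_D+LD.\tag{A.3}$$

If $D<x$, this already gives $\ell_D\ge V/2$.

By (A.2), $\|\Pi_{m(D)}\xi\|^2\ge D/2$ for all $D\ge x$, except on a set of probability at most $\sum_{D\ge x}e^{-D/16}\le17e^{-x/16}$. Assume that this holds, together with the event of Lemma 1. Let $D\ge x$. Then $D\ge1$, and $\|\Pi_m'\xi\|^2\le13LD$ for every model of dimension $D$.

Expand the inequality $\|Y-\hat s_{(D)}\|^2\le\|Y-\hat s_{m(D)}\|^2$ and use $d^2(s,S_{m(D)})\le\ell_D$:

$$\frac D2\le\|\Pi_{m(D)}\xi\|^2\le2\langle\xi,\hat s_{(D)}-s\rangle-2\langle\xi,\Pi_{m(D)}s-s\rangle\le4\sqrt{13LD\,\ell_D}.$$

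Thus $D\le832L\ell_D$, and (A.3) yields $V\le833L^2\ell_D$. □
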